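# Asymmetric Factorization for PSD Sensing: When Is Every Penalty Exact?

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymmetric Burer–Monteiro factorization (aBMF) fits a positive semidefinite (PSD) matrix by a product $XY^\top$ and ties the factors with the penalty $(\gamma/2)\|X-Y\|_F^2$. General guarantees of factor agreement need a large $\gamma$. For a fully observed PSD target, every $\gamma>0$ suffices. This property is lost when entries are missing, unless the observed entries form disjoint principal blocks. We ask how many *measurements* restore it.

For Gaussian rank-one measurements of an $n\times n$ matrix, the answer is subquadratic, and its exponent depends on the factor width $r$. Up to logarithmic factors, the threshold is $n^{5/3}$ at width one and $r^{1/2}n^{7/4}$ at widths $2\le r\ll\sqrt n$. Above it, every critical point has equal factors, simultaneously for all positive penalties and all PSD targets of any rank. Just below it, there are targets for which every global minimizer has unequal factors. Dense Gaussian measurements fail at every sample size. The proofs use a necessary and sufficient sign condition that applies to arbitrary symmetric measurements.

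## 1 Introduction

Phase retrieval and covariance sketching observe a PSD matrix $M$ through quadratic measurements $a_i^\top Ma_i$ [5, 14]. More generally, let $A_1,\dots,A_m$ be symmetric $n\times n$ matrices. The symmetric Burer–Monteiro factorization [3] fits a model of width $r$ by solving

$$\text{sBMF:}\quad\min_{X\in\mathbb R^{n\times r}}f(XX^\top),\qquad f(Z)=\frac1{2m}\sum_{i=1}^m\langle A_i,Z-M\rangle^2. \tag{1}$$

Its asymmetric relaxation is a linear least-squares problem in each factor:

$$\text{aBMF:}\quad\min_{X,Y\in\mathbb R^{n\times r}}\mathcal F(X,Y;\gamma)=f(XY^\top)+\frac\gamma2\|X-Y\|_F^2. \tag{2}$$

A critical point of (2) with $X=Y$ gives a critical point of (1). The rank of $M$ may exceed $r$, so even the best fit can have a large residual.

**Penalty selection as a sampling question.** Hu et al. [10] prove that a critical point has equal factors when $2\gamma$ exceeds the largest eigenvalue of the symmetrized loss gradient at that point. They also disprove the conjecture that every positive penalty suffices for symmetric nonnegative matrix factorization (sNMF). Their framework includes matrix sensing, where the same conjecture becomes a question about the measurements. Can $o(n^2)$ random measurements force the gradient to be negative semidefinite at every critical point, so that every penalty is exact?

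**Two exponents.** For $A_i=a_ia_i^\top$ with Gaussian $a_i$, they can. Define

$$m_1=n^{5/3},\qquad m_r=\max\{r^{1/2}n^{7/4},\ r^2n\}\quad(r\ge2). \tag{3}$$

Theorem 2 shows that $m_r$ measurements suffice up to logarithmic factors. It gives a matching lower bound for all $r\le\sqrt n/\log^6n$.

Table 1: Results on factor agreement for every positive penalty.

| Work | Model | Result |
|---|---|---|
| Hu et al. [10] | sNMF | Fails in general; holds in structured cases |
| Hu [9] | Binary entry masks | Holds exactly for disjoint principal blocks |
| Theorem 1 | Any symmetric measurements | Necessary and sufficient condition at each width |
| Theorem 2 | Gaussian rank-one measurements | Thresholds $n^{5/3}$ and $r^{1/2}n^{7/4}$, up to logarithms |

## 2 Related Work

Zhu et al. [16] and Li et al. [11] prove exactness for split sNMF when $\gamma$ exceeds a bound that depends on the initialization. They also raise the positive-penalty question. Yang et al. [15] and Hu et al. [10] extend large-penalty exactness to broader losses and regularizers. Cai, Liu and Wang [4] use the width-one split for phase retrieval.

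The closest work is Hu [9], which treats entrywise least squares with unconstrained factors. It proves that a binary mask makes every penalty exact for every PSD target if and only if the mask consists of disjoint principal blocks. Its counterexamples are opposite pairs $X=-Y$, detected by the gradient at the origin. That obstruction corresponds to the zero subspace in Theorem 1. It never occurs for rank-one measurements, so our lower bound needs a different construction.

Landscape results for rank-one measurements [12, 14] concern second-order critical points and the recovery of low-rank targets. Here the target has arbitrary rank, and saddle points are included.

Criscitiello et al. [6] analyze complete-graph localization by writing the inverse measurement operator as the identity minus a completely positive map. Identity (14) below is an approximate version of that structure for an operator that need not be invertible.

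A direct comparison with the expected operator is unavailable. The empirical fourth-moment tensor deviates from its mean by order $\sqrt{n/m}+n^2/m$ [1], which diverges in our regime. We therefore separate a few large correlations from a concentrated remainder, a device familiar from overcomplete tensor decomposition [8].

**Contributions.**

- **A criterion at each width.** Theorem 1 characterizes the measurements for which every positive penalty is exact.
- **Sharp sampling exponents.** Theorem 2 locates the threshold for rank-one measurements. Its lower bound holds at global minimizers.
- **Penalties independent of the target.** Corollaries 1 and 2 give a bound for noisy data that involves neither the target nor the initialization, and a guarantee for alternating minimization.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_*$ for the nuclear norm. A symmetric matrix has PSD positive and negative parts, $S=S_+-S_-$. For a scalar, $[t]_+=\max\{t,0\}$. The measurement map is $\mathcal A(S)=(\langle A_i,S\rangle)_{i\le m}$, and

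$$\mathcal H(S)=\frac1m\sum_i\langle A_i,S\rangle A_i.$$

## 3 Exactness for Every Positive Penalty

All proofs are in Appendix A.

### 3.1 A Sign Condition for Factor Agreement

**Definition 1.** *The measurements are **$r$-exact** if, for every $M\succeq0$ and every $\gamma>0$, every critical point of (2) has $X=Y$.*

Put $U=(X+Y)/2$, $V=(X-Y)/2$ and $\Delta=M+VV^\top-UU^\top$. The symmetric part of $XY^\top$ is $UU^\top-VV^\top$, so

$$\mathcal F=\tfrac12\langle\Delta,\mathcal H\Delta\rangle+2\gamma\|V\|_F^2.$$

With $R=\mathcal H\Delta=-\nabla f(XY^\top)$, the critical-point equations are

$$RU=0,\qquad RV=-2\gamma V. \tag{4}$$

**Theorem 1.** *The measurements are $r$-exact if and only if, for every subspace $\mathcal U$ with $\dim\mathcal U\le r$ and every symmetric $\Delta$,*

$$z^\top\Delta z\ge0\ \ \forall z\in\mathcal U^\perp\quad\text{and}\quad(\mathcal H\Delta)\,\mathcal U=0\qquad\Longrightarrow\qquad\mathcal H\Delta\succeq0. \tag{5}$$

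*Suppose that (5) fails with $\dim\mathcal U=r$, and that $\ker\mathcal A$ contains no nonzero symmetric matrix of rank at most $2r$. Then for every $\gamma>0$ there is a PSD target of rank $r+1$ such that*

$$\inf_{X,Y}\mathcal F(X,Y;\gamma)<\inf_X\mathcal F(X,X;\gamma).$$

### 3.2 The Sampling Threshold

**Assumption 1.** *The measurements are $A_i=a_ia_i^\top$, where the $a_i\sim N(0,I_n)$ are independent. The integers $1\le r\le n$ and $m\le n^4$ may depend on $n$, and $n\to\infty$.*

**Theorem 2.** *Under Assumption 1, each of the following holds with probability $1-o(1)$.*

*(i) If $m\ge m_r\log^6n$, the measurements are $r$-exact.*

*(ii) If $r^2n\log^6n\le m\le m_r/\log^2n$, then for every $\gamma>0$ there is a PSD target of rank $r+1$ for which every global minimizer of (2) has $X\ne Y$.*

An unequal critical point remains critical when zero columns are appended. For $r\le\sqrt n/\log^6n$, consecutive intervals in (ii) for the widths $1,\dots,r$ overlap. Hence $r$-exactness fails with probability $1-o(1)$ at every sample size in the range

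$$n\log^6n\le m\le m_r/\log^2n.$$

In particular, $m=n^{1.7}$ measurements are $1$-exact but not $2$-exact.

**Geometric interpretation.** The expected operator is $\Delta\mapsto2\Delta+\operatorname{tr}(\Delta)I$. Its trace term gives (5) a margin of order $1/r$. Each individual measurement also adds curvature $c=n^2/m$ in its own direction. If $\mathcal U$ contains the bisector of two measurement vectors, the margin along their difference shrinks by a factor of order $c$. Width one accommodates one such pair, and width two accommodates two.

The lower bound exhibits a $2\times2$ compression of $R$ whose off-diagonal entry has order $\sqrt{n/m}$. Apart from sampling error, its diagonal entries have orders $(1/c,\,1/c)$ at width one and $(1/(rc),\,1/(rc^2))$ at larger widths. Setting the determinant to zero gives the two exponents. Part (i) shows that no other configuration does substantially better.

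**Corollary 1.** *In the setting of Theorem 2(i), the following holds with probability $1-o(1)$, simultaneously for all $M\succeq0$ and $\xi\in\mathbb R^m$. For the noisy loss $f(Z)=\frac1{2m}\|\mathcal A(Z-M)-\xi\|^2$, every critical point of (2) has equal factors if*

$$\gamma>\sqrt{1+n^2/m}\;\frac{\|\xi\|}{\sqrt m}.$$

### 3.3 Convergence with a Fixed Penalty

The convergence theorem of [10] assumes a coercive loss. The loss in (1) is not coercive, but for rank-one measurements the split objective is, and the same argument applies.

**Corollary 2.** *On the event of Theorem 2(i), fix any $M\succeq0$, any $\gamma>0$ and any initialization. Exact alternating minimization of (2) has bounded iterates with $X_k-Y_k\to0$. Every accumulation point of $(X_k)$ is critical for (1).*

## 4 Examples

### 4.1 A Three-Dimensional Example

Take rank-one measurements with the five vectors $(1,0,0)$, $(0,1,0)$, $(0,0,1)$, $(1,1,0)$ and $(0,1,1)$. Let $\mathcal U$ be spanned by $(1,1,1)^\top$. Then $p=(1,-1,0)^\top$ and $p'=(0,1,-1)^\top$ span $\mathcal U^\perp$. The matrix

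$$\Delta=\begin{pmatrix}36&-37&-55\\-37&20&2\\-55&2&-16\end{pmatrix}$$

satisfies $p^\top\Delta p=130$ and $p^\top\Delta p'=p'^\top\Delta p'=0$, so it is PSD on $\mathcal U^\perp$. However,

$$5\,\mathcal H\Delta=18pp^\top-8p'p'^\top$$

annihilates $\mathcal U$ and is indefinite. These measurements are not $1$-exact, although $\mathcal H$ maps PSD matrices to PSD matrices.

### 4.2 Dense Gaussian Measurements

Let the $A_i$ be independent standard Gaussian symmetric matrices, and let $E_{11}$ be the first diagonal matrix unit. Given the entries $(A_i)_{11}$, the numbers

$$\mathcal H(E_{11})_{jj}=\frac1m\sum_i(A_i)_{11}(A_i)_{jj},\qquad j\ge2,$$

are independent nondegenerate centered Gaussians. Thus (5) fails for $\mathcal U=\{0\}$ with probability at least $1-2^{1-n}$, for every $m\ge1$. An arbitrarily small restricted isometry constant therefore does not imply $1$-exactness.

## 5 Conclusion

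Rank-one sensing makes every positive penalty exact with $o(n^2)$ measurements. The required number grows like $n^{5/3}$ for one column and $n^{7/4}$ for any fixed larger number of columns, up to logarithms.

The logarithmic factors are not optimized. For $r>\sqrt n$, only sufficiency is proved. The lower bound chooses the target after the measurements, so a single target fixed in advance may need fewer samples.

## References

[1] O. Al-Ghattas, J. Chen, and D. Sanz-Alonso. Sharp concentration of simple random tensors. arXiv:2502.16916, 2025.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 95:329–357, 2003.

[4] J.-F. Cai, H. Liu, and Y. Wang. Fast rank-one alternating minimization algorithm for phase retrieval. *Journal of Scientific Computing*, 79:128–147, 2019.

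[5] Y. Chen, Y. Chi, and A. J. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Transactions on Information Theory*, 61:4034–4059, 2015.

[6] C. Criscitiello, A. D. McRae, Q. Rebjock, and N. Boumal. Sensor network localization has a benign landscape after low-dimensional relaxation. *Mathematical Programming*, 2026. arXiv:2507.15662.

[7] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

[8] R. Ge and T. Ma. On the optimization landscape of tensor decompositions. In *NeurIPS*, 2017.

[9] E. Hu. Spectral thresholds and observation masks for factor agreement in low-rank PSD learning. arXiv:1811.01198, revised version.

[10] E. Hu, J. Kannala, G. Zhao, Q. Yao, and K. Yue. Asymmetric factorization for low-rank PSD learning: When is the relaxation exact? In *NeurIPS*, 2026.

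[11] X. Li, Z. Zhu, Q. Li, and K. Liu. A provable splitting approach for symmetric nonnegative matrix factorization. *IEEE Transactions on Knowledge and Data Engineering*, 35:2206–2219, 2023.

[12] A. D. McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146, 2026.

[13] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166:1175–1194, 2016.

[14] J. Sun, Q. Qu, and J. Wright. A geometric analysis of phase retrieval. *Foundations of Computational Mathematics*, 18:1131–1198, 2018.

[15] L. Yang, H. Wan, M. Zhang, and L. Liang. Fast and effective computation of generalized symmetric matrix factorization. arXiv:2603.19147, 2026.

[16] Z. Zhu, X. Li, K. Liu, and Q. Li. Dropping symmetry for fast symmetric nonnegative matrix factorization. In *NeurIPS*, 2018.

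## A Details for Proofs

Throughout, $C$ denotes an absolute constant that may change between occurrences. In probabilistic statements $n$ is sufficiently large. Under Assumption 1, put

$$\ell=\log n,\quad \epsilon=\sqrt{n\ell/m},\quad c=n^2/m,\quad q=1+c,\quad e_j=a_j/\|a_j\|,\quad c_j=\|a_j\|^4/m.$$

Thus $\mathcal H(S)=\sum_jc_j(e_j^\top Se_j)e_je_j^\top$. For an index set $J$, let $P_J$ be the orthogonal projector onto $\operatorname{span}\{e_j:j\in J\}$.

### A.1 Proof of Theorem 1

*Proof.* Suppose (5) holds. At a critical point, take $\mathcal U=\operatorname{range}U$. On $\mathcal U^\perp$, the form $\Delta$ agrees with $M+VV^\top\succeq0$. Hence $R\succeq0$, and (4) forces $V=0$.

For the converse, let $P$ project onto $\mathcal U^\perp$ and define

$$\mathcal T=\{W=W^\top:PWP=0\}.$$

A symmetric matrix annihilates $\mathcal U$ exactly when it is orthogonal to $\mathcal T$. For symmetric $B=PBP$, let $\Delta(B)$ minimize $\|\mathcal A\Delta\|$ over $B+\mathcal T$. The minimizers are characterized by $\mathcal H\Delta\perp\mathcal T$. The matrix $R(B)=\mathcal H\Delta(B)$ is uniquely determined and linear in $B$.

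If (5) fails, some $B\succeq0$ has $R(B)\not\succeq0$. By continuity, we may take $B$ positive definite on $\mathcal U^\perp$. Scale it so that $R(B)v=-2\gamma v$ for a unit vector $v$, which necessarily lies in $\mathcal U^\perp$. Choose $U,V$ of width $r$ with $UU^\top=t(I-P)$ and $VV^\top=\theta vv^\top$. For small $\theta>0$ and then large $t$, the target $M=\Delta(B)+UU^\top-VV^\top$ is positive definite. Equations (4) hold with $V\ne0$.

It remains to prove the last assertion. By linearity and scaling, there are $y\in\mathcal U^\perp$ and a unit vector $v$ with $v^\top R(yy^\top)v<-2\gamma$. Set

$$M=t(I-P)+yy^\top,\qquad\Delta=\Delta(yy^\top),\qquad\phi=\tfrac12\langle\Delta,\mathcal H\Delta\rangle.$$

In the splitting $\mathcal U\oplus\mathcal U^\perp$, the matrix $M-\Delta$ has upper block $tI+O(1)$, bounded off-diagonal blocks and lower block zero. Changing the lower block by $O(1/t)$ makes its Schur complement vanish, which gives a matrix $UU^\top$ of rank $r$. With $VV^\top=\theta vv^\top$, the objective tends, as $t\to\infty$, to

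$$\phi+\theta\big(v^\top R(yy^\top)v+2\gamma\big)+O(\theta^2).$$

This is less than $\phi$ for a small fixed $\theta>0$.

Now suppose $\mathcal F(X,X;\gamma)\le\phi$. The matrix $XX^\top-t(I-P)$ has rank at most $2r$ and bounded image under $\mathcal A$. By the kernel assumption and compactness, it is bounded uniformly in $t$. Since $XX^\top$ has rank at most $r$, its Schur complement vanishes, so $PXX^\top P=O(1/t)$. Thus $M-XX^\top$ lies within $O(1/t)$ of $yy^\top+\mathcal T$, and $\mathcal F(X,X;\gamma)\ge\phi-O(1/t)$. A large $t$ gives the strict gap. □

### A.2 Concentration after Removing Large Correlations

**Lemma 1.** *Let $n\le m\le n^4$ and $\ell^2\le L\le\min\{n,1/\epsilon\}$. Put $\lambda=L/n$ and $t_j(y)=[(e_j^\top y)^2-\lambda]_+$. Define $N(y)$ by*

$$\mathcal H(yy^\top)=\|y\|^2I+2yy^\top+\sum_jc_jt_j(y)e_je_j^\top+N(y). \tag{6}$$

*With probability $1-o(1)$, the following hold with $\delta=C\ell/L$.*

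*(a) We have $c/2\le c_j\le2c$ for all $j$, and $(e_i^\top e_j)^2\le C\ell/n$ for $i\ne j$. For every $J$,*

$$\Big\|\sum_{j\in J}e_je_j^\top-P_J\Big\|\le\delta+|J|\lambda/4.$$

*(b) $\|N(y)\|\le C\epsilon$ whenever $\|y\|\le1$.*

*(c) Whenever $\|y\|\le1$ and $|J|\le4/\lambda$,*

$$\|P_JN(y)P_J\|\le C\epsilon\big(\|y-P_Jy\|+L^{-1/2}+L\epsilon\big).$$

*Proof.* (a) The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [7]. Take $t=C\sqrt{k\ell}$ and a union bound over all index sets. The case $k=1$ controls the norms $\|a_j\|$. After normalization, the Gram matrix of any $k$ of the $e_j$ is within $C(\sqrt{k\ell/n}+k\ell/n)$ of the identity. The case $k=2$ controls the inner products. For general $k$, the arithmetic–geometric mean inequality bounds this error by $C\ell/L+k\lambda/4$.

(b) Let $\psi(a,y)=\min\{(a^\top y)^2,\lambda\|a\|^2,2L\}$. On the event in (a),

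$$x^\top N(y)x=\frac1m\sum_j\psi(a_j,y)(a_j^\top x)^2-\mathbb E(a^\top y)^2(a^\top x)^2.$$

For $x,y$ in the unit ball, replacing $(a^\top y)^2$ by $\psi(a,y)$ changes the expectation by at most $Ce^{-\ell^2/10}$. Indeed, the two differ only if $\|a\|^2<n/2$ or $(a^\top y)^2>L/2$.

Fix $x,y,y'$ in the unit ball and let $\chi=(\psi(a,y)-\psi(a,y'))(a^\top x)^2$. The first factor is bounded in absolute value by both $2L$ and $|a^\top(y-y')|\,|a^\top(y+y')|$. Therefore

$$\mathbb E|\chi|^p\le C\|y-y'\|^2(CL)^{p-2}p!\qquad(p\ge2).$$

By Bernstein's inequality [2, Theorem 2.10], a sum of at most $m$ independent copies, divided by $m$, deviates from its mean by at most

$$C\big(\|y-y'\|\sqrt{u/m}+Lu/m\big) \tag{7}$$

with probability at least $1-2e^{-u}$. Take $y'=0$ and $u=Cn\ell$, and apply a union bound over $n^{-10}$-nets for $x$ and $y$. On the event in (a), all the functions involved are $Cn^2$-Lipschitz, so the net error is negligible. This gives $\|N(y)\|\le C(\epsilon+L\epsilon^2)\le C\epsilon$.

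(c) Fix $J$, condition on $(a_j)_{j\in J}$, and restrict $x$ to the range of $P_J$. On the event in (a), the terms with $j\in J$ and their share of the expectation contribute at most $C(c\lambda+|J|/m)\le CL\epsilon^2$.

For the other terms, apply (7) twice. First use the pair $(y,P_Jy)$ with $u=Cn\ell$. Then use $(P_Jy,0)$ with $u=C\ell/\lambda$. The second choice suffices because both $x$ and $P_Jy$ lie in a space of dimension at most $4/\lambda$. Both choices also cover the union bound over the at most $(m+1)^{4/\lambda}$ sets $J$. Adding the bounds proves (c). □

We record two consequences. For a unit vector $y$, let $J_y=\{j:t_j(y)>0\}$. Part (a) gives

$$0\le\sum_jt_j(y)\le\|P_{J_y}y\|^2+\delta-\tfrac34|J_y|\lambda. \tag{8}$$

Hence $|J_y|\le2/\lambda$ and $\sum_jt_j(y)\le1+\delta$. Since $(e_j^\top y)^2\le t_j(y)+\lambda$, any weights $0\le w_j\le w$ satisfy

$$\Big\|\sum_jw_je_je_j^\top\Big\|\le(1+\delta)w+\lambda\sum_jw_j. \tag{9}$$

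### A.3 Proof of Theorem 2(i)

*Proof.* Take $L=q\ell^2$, so that $\delta=o(1/q)$. The hypothesis $m\ge m_r\ell^6$ gives

$$rL\epsilon\to0\quad\text{for all }r,\qquad rL\epsilon\sqrt q\to0\quad\text{for }r\ge2. \tag{10}$$

Also $c\lambda\le L\epsilon^2=o(\epsilon)$. We work on the event of Lemma 1. The rest of the argument is deterministic, and all estimates are uniform.

Suppose $(\mathcal U,\Delta)$ violates (5). Let $R=\mathcal H\Delta$ have smallest eigenvalue $-g<0$, with unit eigenvector $y\in\mathcal U^\perp$. Put

$$\tau=\operatorname{tr}\Delta,\qquad\kappa=\tau+g,\qquad\nu=\|\Delta\|_*>0,\qquad d_j=e_j^\top\Delta e_j.$$

Write the spectral decomposition $\Delta=\sum_k\theta_ky_ky_k^\top$. Set $b_j=c_j\sum_k\theta_kt_j(y_k)$ and $D=\sum_jb_je_je_j^\top$. Summing (6) gives

$$0\preceq R+gI=2\Delta+\kappa I+D+N,\qquad\|N\|\le C\epsilon\nu. \tag{11}$$

By (8) and the definition of $t_j$,

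$$\sum_j|b_j|\le Cc\nu,\qquad\lambda\sum_j|b_j|\le\epsilon\nu,\qquad|b_j-c_jd_j|\le c_j\lambda\nu. \tag{12}$$

**Step 1: $\kappa$ controls $\Delta$.** Let $\mu=\max\{\kappa,\nu/(20qr)\}$. Then $\epsilon\nu=o(\mu)$ by (10). Define

$$J=\{j:b_j>\mu\},\qquad D_J=\sum_{j\in J}b_je_je_j^\top,\qquad\sigma=\operatorname{tr}D_J\ge|J|\mu.$$

By (9) and (12), $D-D_J\preceq(1+o(1))\mu I$. So (11) gives $S:=2\Delta+D_J\succeq-3\mu I$. Since $S$ is PSD on $\mathcal U^\perp$, it has at most $r$ negative eigenvalues. Thus $\operatorname{tr}S_-\le3r\mu$.

Lemma 1(a) and (12) yield

$$\operatorname{tr}(P_J\Delta)\ge\frac\sigma{2c}-\delta\nu-2|J|\lambda\nu.$$

Here $\delta\nu=o(r\mu)$. Also $|J|\lambda\nu\le20qr\lambda\sigma=o(\sigma/c)$, because $cqr\lambda\le r(L\epsilon)^2\to0$. Consequently $2\operatorname{tr}(P_J\Delta)\ge\sigma/(2c)-r\mu$.

Now use $2\tau=2\operatorname{tr}(P_J\Delta)+\operatorname{tr}((I-P_J)S)$ and $\tau\le\mu$ to obtain

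$$\frac\sigma{2c}+\operatorname{tr}\big((I-P_J)S_+\big)\le6r\mu.$$

Since $2\Delta=S_+-S_--D_J$, it follows that

$$\nu=\tau+2\operatorname{tr}\Delta_-\le\mu+3r\mu+\sigma\le12qr\mu.$$

This excludes $\mu=\nu/(20qr)$. Hence $\mu=\kappa>0$.

We also have $\operatorname{tr}S_+\le2\nu+\sigma\le Cqr\kappa$. By Cauchy–Schwarz,

$$\|S_+-P_JS_+P_J\|_*\le2\big[\operatorname{tr}S_+\cdot\operatorname{tr}((I-P_J)S_+)\big]^{1/2}.$$

Altogether,

$$\nu\le12qr\kappa,\qquad\sigma\le12cr\kappa,\qquad|J|\le12cr\le1/\lambda,\qquad\|\Delta-P_J\Delta P_J\|_*\le C\sqrt q\,r\kappa. \tag{13}$$

**Step 2: widths $r\ge2$.** Define

$$p_j=\frac{c_jt_j(y)}{2+c_j(1-\lambda)},\qquad s=1-\sum_jp_j.$$

Since $c_j\lambda\le1$ and $1+c_j\le2q$, we have $0\le p_j\le(1-\frac1{2q})t_j(y)$. Then (8) gives

$$s\ge\frac1{3q}+\frac12\|y-P_{J_y}y\|^2.$$

By Lemma 1(a), $t_i(e_j)=0$ for $i\ne j$, while $t_j(e_j)=1-\lambda$. The large terms in (6) therefore cancel in the following combination:

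$$\mathcal H\Big(yy^\top-\sum_jp_je_je_j^\top\Big)=sI+2yy^\top+N',\qquad N'=N(y)-\sum_jp_jN(e_j). \tag{14}$$

Lemma 1(b) gives $\|N'\|\le C\epsilon$. Apply Lemma 1(c) to $y$ with the set $J\cup J_y$, and to each $e_j$ with the set $J\cup\{j\}$. Both $L^{-1/2}$ and $L\epsilon$ are at most $q^{-1/2}$, by (10). Hence $\|P_JN'P_J\|\le C\epsilon\sqrt s$.

Take the inner product of (14) with $\Delta$. The left side is

$$y^\top Ry-\sum_jp_je_j^\top Re_j\le-g+(1-s)g=-sg.$$

The right side is at least $s\tau+\langle N',\Delta\rangle$, since $y^\top\Delta y\ge0$. By (13),

$$s\kappa\le|\langle N',\Delta\rangle|\le C\epsilon\big(\sqrt s\,qr+\sqrt q\,r\big)\kappa.$$

Dividing by $s\kappa$ and using $s\ge1/(3q)$ gives $1\le Crq^{3/2}\epsilon$. This contradicts (10).

**Step 3: width one.** If $\mathcal U=\{0\}$, then $\Delta\succeq0$ and so $R\succeq0$. We may therefore assume that $\mathcal U$ is spanned by a unit vector $u$. Put $\omega_j=e_j^\top u$ and $\Lambda=\kappa I+D$. We will show that $\Lambda+N\succ0$.

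By Lemma 1(a) and (12), $|e_j^\top De_j-b_j|\le\epsilon\nu$. Testing (11) on $e_j$ gives $0\le2d_j+\kappa+b_j+C\epsilon\nu$. If $b_j<-\kappa$, then $d_j<0$ by (12), since $c_j\lambda\nu=o(\kappa)$. Thus $b_j\ge-\kappa-C\epsilon\nu$ for every $j$. By (9),

$$\Big\|\sum_j[-b_j]_+e_je_j^\top\Big\|\le\kappa+\eta,\qquad\eta:=\delta\kappa+C\epsilon\nu=o(\kappa). \tag{15}$$

Together with Step 1, this gives $0\preceq\Lambda+\eta I\preceq Cq\kappa I$. Define

$$\beta=u^\top\Lambda u+\eta+\frac\kappa{2q},\qquad\bar\nu=\sqrt{q\kappa\beta},\qquad\rho=\tfrac13\min\{\kappa,\beta\}.$$

Then $\kappa/(2q)\le\beta\le Cq\kappa$, so $\kappa+\beta\le C\bar\nu$ and $\bar\nu\le Cq\rho$. The two bounds on $\Lambda+\eta I$ also give $\|\Lambda u\|\le C\bar\nu$.

Since $Ru=0$, equation (11) yields $2\Delta u=gu-\Lambda u-Nu$. With $P=I-uu^\top$, the matrix $\Delta$ therefore differs from the PSD matrix $P\Delta P+\frac g2uu^\top$ by at most $C(\bar\nu+\epsilon\nu)$ in nuclear norm. Hence $\nu=\tau+2\operatorname{tr}\Delta_-\le\kappa+C(\bar\nu+\epsilon\nu)$. Because $q\epsilon\to0$, we conclude that

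$$\nu\le C\bar\nu,\qquad\epsilon\nu=o(\rho),\qquad\eta=o(\rho).$$

By (15), $\sum_i|b_i|\omega_i^2\le u^\top Du+2(\kappa+\eta)\le C\bar\nu$. Cauchy–Schwarz and (12) now give

$$|e_j^\top\Lambda u-(\kappa+b_j)\omega_j|\le\Big(\frac{C\ell}n\sum_i|b_i|\Big)^{1/2}\Big(\sum_i|b_i|\omega_i^2\Big)^{1/2}\le C\epsilon\bar\nu. \tag{16}$$

Let $z=e_j-\omega_ju\in\mathcal U^\perp$. Then $z^\top Rz=e_j^\top Re_j$, $\|z\|\le1$ and $z^\top\Delta z\ge0$. So (11) implies

$$z^\top(\Lambda+N)z\le2d_j+e_j^\top(\Lambda+N)e_j.$$

Expanding the left side and using (16),

$$\omega_j^2\,u^\top\Lambda u\le2d_j+2\omega_j^2(\kappa+b_j)+C|\omega_j|\epsilon\bar\nu.$$

Multiply by $c_j/2$, put $\alpha=c_j\omega_j^2\le2q$, and use $c_jd_j\le b_j+o(\kappa)$. This gives

$$\begin{aligned}(1+\alpha)(\kappa+b_j)&\ge(1-o(1))\kappa+\frac\alpha2\Big(\beta-\eta-\frac\kappa{2q}\Big)-Cq\epsilon\sqrt{\kappa\alpha\beta}\\&\ge\big(\tfrac12-o(1)\big)(\kappa+\alpha\beta).\end{aligned}$$

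Therefore $b_j\ge\rho-\kappa$ for all $j$. Applying (9) once more,

$$\Lambda+N\succeq(\rho-\delta\kappa-C\epsilon\nu)I\succ0.$$

But (11) gives $0=y^\top(R+gI)y\ge y^\top(\Lambda+N)y$, a contradiction.

Thus (5) holds in both cases, and Theorem 1 completes the proof. □

### A.4 Proof of Theorem 2(ii)

*Proof.* Write $\epsilon_0=\sqrt{n/m}=\sqrt{c/n}$. The hypothesis implies $r\le\sqrt n$, $c\ge\ell^2$ and $r\ell^2\epsilon\to0$. We use $O_P$ and $o_P$ for bounds in probability, and construct a violation of (5) with $\dim\mathcal U=r$.

**Step 1: a model with one or two pairs of measurements.** Let $k=2$ if $r=1$, and $k=4$ otherwise. Condition on $a_1,\dots,a_k$. Let $K$ equal $(n^{-1}\sum_{j\le k}a_ja_j^\top)^{-1/2}$ on their span and the identity on its orthogonal complement. Then $\|K-I\|_F=O_P(n^{-1/2})$, and the vectors $w_j=Ka_j/\sqrt n$, $j\le k$, are orthonormal. Extend them to an orthonormal basis $w_1,\dots,w_n$.

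The vectors $a_i'=Ka_i$ have the operator $\mathcal H'(S)=K\mathcal H(KSK)K$. A violation $(\mathcal U,\Delta)$ for $\mathcal H'$ gives the violation $(K\mathcal U,K\Delta K)$ for $\mathcal H$. It therefore suffices to treat $\mathcal H'$, which we compare with

$$\mathcal H_0(S)=2S+\operatorname{tr}(S)I+c\sum_{j\le k}(w_j^\top Sw_j)w_jw_j^\top.$$

Put $h=2/(4+c)$, $u_1=(w_1+w_2)/\sqrt2$ and $y=(w_1-w_2)/\sqrt2$.

For $r=1$, set $\mathcal U=\operatorname{span}(u_1)$, $x=w_3$, $\tau=2h/(1+h)$ and

$$\Delta_0=yy^\top-\big(1-h(2-\tau)\big)u_1u_1^\top.$$

For $r\ge2$, set $u_2=(w_3+w_4)/\sqrt2$, $x=(w_3-w_4)/\sqrt2$, $\mathcal U=\operatorname{span}(u_1,u_2,w_5,\dots,w_{r+2})$, $\tau=4h/(r+4h)$ and

$$\Delta_0=yy^\top-\big(1-h(2-\tau)\big)u_1u_1^\top-h\tau u_2u_2^\top-\frac\tau2\sum_{j=5}^{r+2}w_jw_j^\top.$$

In both cases $\operatorname{tr}\Delta_0=\tau\le8/(rc)$ and $\|\Delta_0\|_*\le C$. Using $h(2+c/2)=1$, direct substitution shows that $R_0=\mathcal H_0\Delta_0$ satisfies

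$$R_0\,\mathcal U=0,\qquad w_n^\top R_0w_n=\tau,\qquad x^\top R_0x=\begin{cases}\tau,&r=1,\\2h\tau,&r\ge2.\end{cases} \tag{17}$$

**Step 2: correction to exact stationarity.** Let $\mathcal N=\mathcal H'-\mathcal H_0$, and let $\|S\|_\circ^2=2\|S\|_F^2+(\operatorname{tr}S)^2$, with associated inner product $\langle\cdot,\cdot\rangle_\circ$. The first $k$ measurements cancel, so

$$\langle S,\mathcal NT\rangle=\frac1m\sum_{i>k}(a_i'^\top Sa_i')(a_i'^\top Ta_i')-\langle S,T\rangle_\circ.$$

Each summand has conditional mean $\langle KSK,KTK\rangle_\circ$. Thus the displayed expression has mean $O_P(n^{-1/2})\|S\|_\circ\|T\|_\circ$, uniformly in $S$ and $T$. Its variance is at most $C\|S\|_\circ^2\|T\|_\circ^2/m$, because the $L^4$ and $L^2$ norms of Gaussian quadratic polynomials are comparable.

The space $\mathcal T$ of Section A.1 has dimension at most $nr$. Summing variances over a $\circ$-orthonormal basis gives the second of the following bounds. For fixed $S,T$ of bounded $\circ$-norm,

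$$\langle S,\mathcal NT\rangle=O_P(n^{-1/2}),\qquad\sup_{W\in\mathcal T,\ \|W\|_\circ=1}|\langle S,\mathcal NW\rangle|=O_P(\sqrt r\,\epsilon_0). \tag{18}$$

We also use Oliveira's lower-tail theorem [13]. If the $L^4$ and $L^2$ norms on a $d$-dimensional function space are uniformly comparable and $m/d\to\infty$, then with probability $1-o(1)$ every function in the space has empirical second moment at least $1-o(1)$ times its expectation. Hence $\langle W,\mathcal H'W\rangle\ge\frac12\|W\|_\circ^2$ on $\mathcal T$.

Let $\Delta=\Delta_0+W$ minimize $\langle\Delta,\mathcal H'\Delta\rangle$ over $W\in\mathcal T$, and put $R=\mathcal H'\Delta$. Then $R\,\mathcal U=0$, and the compression of $\Delta$ to $\mathcal U^\perp$ is $yy^\top$. Since $R_0\perp\mathcal T$, we have $\langle W,\mathcal H'W\rangle=-\langle\Delta_0,\mathcal NW\rangle$. As $\operatorname{rank}W\le2r$, (18) gives

$$\|W\|_\circ=O_P(\sqrt r\,\epsilon_0),\qquad\|W\|_*=O_P(r\epsilon_0).$$

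For $v\in\{x,w_n\}$, let $S$ minimize $\langle S,\mathcal H_0S\rangle$ over $vv^\top+\mathcal T$. Then $\mathcal H_0S\perp\mathcal T$. Moreover $\|S\|_\circ\le2$: compare with $xx^\top-u_2u_2^\top$ when $v=x$ and $r\ge2$, and with $vv^\top$ otherwise. Therefore

$$v^\top Rv=\langle S,R\rangle=v^\top R_0v+\langle S,\mathcal N\Delta_0\rangle+\langle S,\mathcal NW\rangle=v^\top R_0v+O_P(n^{-1/2}+r\epsilon_0^2). \tag{19}$$

**Step 3: a large off-diagonal entry.** Let $a_i^\perp$ be the projection of $a_i'$ onto $\operatorname{span}(w_{r+3},\dots,w_n)$. Define

$$\chi_i=(a_i'^\top\Delta_0a_i')(a_i'^\top x),\qquad\zeta=\frac1m\sum_{i>k}\chi_ia_i^\perp,\qquad z=\zeta/\|\zeta\|.$$

For $i>k$, the $a_i^\perp$ are standard Gaussian and independent of all the $\chi_j$. Since $\Delta_0x=0$, we have $\mathbb E\chi_i^2=\|\Delta_0\|_\circ^2+o_P(1)$, which is bounded above and away from zero. Thus $\|\zeta\|\asymp\epsilon_0$ with probability $1-o(1)$. By construction, $z^\top\mathcal H'(\Delta_0)x=\|\zeta\|$.

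Gaussian tail bounds give $\max_{i>k}|\chi_i|\le C\ell^{3/2}$. The vector $\zeta$ without its $i$th term is independent of $a_i^\perp$. Separating that term gives, with probability $1-o(1)$,

$$\max_{i>k}|a_i'^\top z|\le C(\ell^{3/2}\epsilon_0+\sqrt\ell)\le C\sqrt\ell.$$

The same bound holds for $x$ and $w_n$.

Apply Lemma 1(b), with $L=\ell^2$, to the sample $a_{k+1},\dots,a_m$. For the test vectors $z$, $w_n$ and $K(z\pm x)/2$, all the $t_i$ vanish. The first $k$ measurements are orthogonal to $z$ and $w_n$. Hence, in spectral norm,

$$\mathcal H'(vv^\top)=I+2vv^\top+O_P(\epsilon)\quad(v=z,w_n),\qquad\mathcal H'(zx^\top+xz^\top)=2(zx^\top+xz^\top)+O_P(\epsilon).$$

Pair the first identity with $\Delta$ and the second with $W$. Note that $z^\top\Delta z=w_n^\top\Delta w_n=z^\top Wx=0$. Using (17) and (19), we obtain

$$z^\top Rz=w_n^\top Rw_n+O_P(\epsilon)=O_P\Big(\frac1{rc}+\epsilon\Big),\qquad z^\top Rx=\|\zeta\|+o_P(\epsilon_0). \tag{20}$$

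**Step 4: a negative minor.** We claim that $(x^\top Rx)(z^\top Rz)=o_P(\epsilon_0^2)$.

If $r=1$, the upper bound on $m$ gives $c\epsilon_0\ge\ell^3$. By (17), (19) and (20), the two factors are $O_P(\epsilon_0/\ell)$ and $O_P(\epsilon_0\sqrt\ell)$.

If $r\ge2$, it gives $rc^2\ge\sqrt n\,\ell^4$. Then $x^\top Rx=O_P(n^{-1/2}+r\epsilon_0^2)$, and

$$\frac{(x^\top Rx)(z^\top Rz)}{\epsilon_0^2}=O_P\Big(\frac{\sqrt n}{rc^2}+\sqrt{\frac\ell c}+\frac1c+r\epsilon\Big)=o_P(1).$$

Since $z^\top Rx\asymp\epsilon_0$, the compression of $R$ to $\operatorname{span}(x,z)$ has negative determinant with probability $1-o(1)$. Thus (5) fails.

**Step 5: global minimizers.** Symmetric matrices of rank at most $2r$ form a semialgebraic set of dimension at most $2rn$. For each nonzero such matrix $S$, the tuples $(a_i)$ with $\mathcal AS=0$ have dimension at most $m(n-1)$. Since $m>2rn$, the union of these sets has dimension less than $mn$. The kernel assumption of Theorem 1 therefore holds almost surely, and that theorem gives the strict gap.

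Finally, global minimizers exist. On a sublevel set of $\mathcal F$, the penalty bounds $V$, and the loss then bounds $\sum_i\|U^\top a_i\|^2$. The $a_i$ span $\mathbb R^n$ almost surely, so $\mathcal F$ is coercive. □

### A.5 Proof of Corollary 1

*Proof.* Equations (4) hold with $R=m^{-1}\mathcal A^*(\mathcal A\Delta+\xi)$. Take $\mathcal U=\operatorname{range}U$, and let $Q$ project onto $\mathcal A(\mathcal T)^\perp$. Since $R\perp\mathcal T$,

$$\mathcal A\Delta+\xi=Q\mathcal A\Delta+Q\xi.$$

We can write $Q\mathcal A\Delta=\mathcal A\Delta'$ with $\Delta'\in\Delta+\mathcal T$. Then $\mathcal H\Delta'\perp\mathcal T$, so (5) gives $\mathcal H\Delta'\succeq0$.

For a unit vector $v$, (6) and (8) give $\|\mathcal A(vv^\top)\|^2/m\le3+2c(1+\delta)+C\epsilon\le4q$. Hence

$$v^\top Rv\ge-2\sqrt q\,\|\xi\|/\sqrt m>-2\gamma.$$

Now (4) forces $V=0$. □

### A.6 Proof of Corollary 2

*Proof.* We follow the argument of [10, Theorem 2]. The objective is coercive, as shown at the end of Section A.4, so the iterates are bounded. Each block objective is $\gamma$-strongly convex. Each update therefore lowers $\mathcal F$ by at least $\gamma/2$ times its squared length, and successive differences tend to zero.

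Passing to the limit in the two block optimality conditions shows that every accumulation point is critical for (2). By $r$-exactness it has equal factors, which are critical for (1). Boundedness then gives $X_k-Y_k\to0$. □
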